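# Consumer Heterogeneity Determines the Dimension of the Price Function in Semi-nonparametric Logit Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the micro-data demand model of Grigorian (2026), the logit index adds an unknown function of consumer covariates to an unknown function of all $J$ prices. I show that, when consumers maximize utility, the first function determines how complex the second can be. The range of consumer heterogeneity partitions the alternatives into nests. Apart from one two-nest configuration, the rationalizable price functions span exactly the within-nest functions of finite Hardy–Krause variation. I then find, up to logarithms, the minimax rate for estimating the price function and its derivatives with instruments, in every $L^r$ norm. With smoothness $s$ and $J_*$ goods in the largest nest, the dimension governing the rate is $\min\{J_*,s\}$ for small $r$ and $J_*$ in the sup norm. One unbounded consumer covariate can reduce both to one. A linear program attains the rates.

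## 1 Introduction

Micro data let a researcher compare different consumers who face the same prices. Berry and Haile (2024) turn this comparison into an identification theorem. Grigorian (2026) turns it into a uniformly consistent estimator for the model

$$\mathbb E[Q_{it}\mid Z_{it},P_t,h_t]=\sigma\big(g(Z_{it})+\psi(P_t)+h_t\big),\qquad \mathbb E[h_t\mid W_t]=0. \tag{1.1}$$

Here $Q_{it}$ records the choice of consumer $i$ in market $t$, $Z_{it}$ holds her covariates, and $\sigma$ is the multinomial logit map. The vectors $P_t$, $h_t$ and $W_t$ contain prices, demand shocks and instruments. The price function $\psi$ is the expensive part of the model. It has $J$ arguments and must be learned from $T$ markets, however many consumers each contains. Grigorian names this curse of dimensionality as a major limitation of the method.

His parameter space is a Cartesian product, so $g$ places no restriction on $\psi$. This paper asks what $g$ implies about $\psi$ when consumers maximize utility. The question arises because a single $\psi$ serves all consumers. It must therefore be compatible with utility maximization at every value of $g(z)+h$ at once.

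I find two implications. First, the reciprocal of the outside share is linear in $e^{\psi_1},\dots,e^{\psi_J}$, with coefficients that vary across consumers. Each consumer type's outside share is a distribution function in prices, so $J$ types suffice to control the mixed variation of every $\psi_j$. Second, a cross-price effect cannot move more demand than the repriced good has. If some consumers have an arbitrarily small relative taste for that good, the effect must vanish.

The main difficulty is to prove that no other linear restriction is implied. This requires constructing utility-maximizing populations, one for each consumer type, whose demands share the same $\psi$ and can absorb an arbitrary perturbation. The same construction delivers the minimax lower bounds.

The statistical result is easiest to read with exogenous, uniformly distributed prices. If $\psi$ has smoothness $s\ge1$, the minimax rate is $T^{-s/(2s+D)}$ up to logarithms, with $D$ as follows.

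| Restriction | $D$ in $L^2$ | $D$ in sup norm |
|---|---|---|
| Gross substitutes, bounded heterogeneity | $J$ | $J$ |
| Utility maximization by one type | at least $\min\{J,s+1\}$ | $J$ |
| Utility maximization, bounded heterogeneity | $\min\{J,s\}$ | $J$ |
| Utility maximization, largest nest of size $J_*$ | $\min\{J_*,s\}$ | $J_*$ |
| Utility maximization, one unbounded covariate with generic loadings | $1$ | $1$ |

Theorem 6.1 also covers endogenous prices, derivatives and all other $L^r$ norms.

The paper draws on three literatures. The first concerns random utility. A logit whose indices depend on rival attributes is the universal logit of McFadden, Train and Tye (1977), which is known not to be rationalizable in general. The link between choice probabilities and distribution functions is classical (Daly and Zachary, 1978; McFadden, 1981). So is the representation of logit choice by a random stream of offers (Dagsvik, 1994). My contribution is the exact linear span of the price functions that are rationalizable for a whole family of consumers.

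The second concerns nonparametric rates. Stone (1982), Chen and Reiss (2011) and Chen and Christensen (2018) give the optimal rates under smoothness alone, with dimension $J$. Chetverikov and Wilhelm (2017) and Dikkala et al. (2020) study instrumental regression under monotonicity or bounded variation in a scalar regressor. The closest statistical work is Fang, Guntuboyina and Sen (2021); see also Benkeser and van der Laan (2016). They assume a bound on Hardy–Krause variation and obtain the $L^2$ rate $T^{-1/3}$, up to logarithms, in exogenous regression. Here that bound is derived from behavior and combined with smoothness and ill-posedness, and the lower bounds hold within the rationalizable class. My estimator uses the maximum-moment criterion of Candès and Tao (2007). Its analysis by an interpolation inequality follows the approach of del Álamo, Li and Munk (2021).

The third concerns flexible demand estimation. Compiani (2022), Monardo (2026) and Fuertes-Pina (2026) reduce dimension through restrictions such as symmetry across products or sparsity. I assume neither.

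Section 2 gives a numerical illustration and Section 3 the model. Section 4 characterizes the price functions and the instruments needed to identify them. Section 5 defines the estimator, Section 6 states the rates, and Section 7 concludes. All proofs are in the appendix.

## 2 Motivation

Elasticities, diversion ratios and markups are computed from $\nabla\psi$. Take ten goods, exogenous prices and $s=2$. Smoothness alone gives an $L^2$ error of order $T^{-1/14}$ for $\nabla\psi$, and imposing that goods are substitutes does not improve it.

Utility maximization with bounded heterogeneity improves this to $T^{-1/6}$, the two-good rate, although the sup-norm rate stays at $T^{-1/14}$. If one covariate ranges over the real line and shifts the goods at distinct nonzero rates, both become $T^{-1/5}$, the one-good rate. The variation within markets thus governs how many markets are needed.

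## 3 Model

### 3.1 Utility Maximization

I hold the market characteristics $X_t$ fixed and suppress them. Prices range over a rectangle, scaled to $\mathcal P=[0,1]^J$. Alternative $0$ is the outside option. Price and index vectors are given a zeroth component equal to zero, so $p_0=v_0=\psi_0=0$ and $\sigma_j(u)=e^{u_j}/\sum_{l=0}^Je^{u_l}$.

Call $v=g(z)+h$ a consumer's *type*. Let $V\subseteq\mathbb R^J$ be the set of types for which utility maximization is imposed. The natural choice is the set of all values of $g(z)+h$.

**Definition 3.1 (Rationalizability).** A map $p\mapsto(D_0(p),\dots,D_J(p))$ is a *random utility demand* if there are a random number $U_0$ and random strictly decreasing functions $U_1,\dots,U_J$ with the following property. At each $p\in\mathcal P$, the largest of $U_0,U_1(p_1),\dots,U_J(p_J)$ is almost surely unique and belongs to alternative $j$ with probability $D_j(p)$.

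Let $\mathcal R(V)$ be the set of continuous $\psi:\mathcal P\to\mathbb R^J$ such that $p\mapsto\sigma(v+\psi(p))$ is a random utility demand for every $v\in V$.

Income effects are unrestricted, and the law of the utilities may depend on $v$ in any way. Utilities may jump. On any finite set of prices they can be replaced by continuous ones through interpolation.

### 3.2 Heterogeneity and Sampling

**Assumption 3.2 (Heterogeneity).**

(i) The vectors $(e^{v_1},\dots,e^{v_J})$, $v\in V$, span $\mathbb R^J$.

(ii) For all $j,k\in\{0,\dots,J\}$, the difference $v_j-v_k$ is either bounded on $V$ or unbounded in both directions. Alternatives with a bounded difference are said to share a *nest*.

(iii) If there are exactly two nests, one of them is $\{0\}$.

Let $N_j$ be the set of inside goods in the nest of $j$, and let $J_*=\max_j|N_j|$. Nests describe observed heterogeneity and do not refer to nested-logit errors.

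Under Grigorian's compact-support conditions there is one nest and $J_*=J$. Condition (i) holds if $V$ has an interior point, or if $g_j(z)=\pi_jz$ on an interval with distinct $\pi_j$. If $g(z)=\Pi z$ on all of $\mathbb R^{d_z}$ and shocks are bounded, alternatives share a nest exactly when their rows of $\Pi$ agree, the outside row being zero. A scalar covariate with distinct nonzero loadings then gives $J_*=1$.

**Assumption 3.3 (Sampling and smoothness).** The vectors $(P_t,W_t,h_t)$ are i.i.d., $P_t$ has a bounded density on $\mathcal P$, $\mathbb E[h_t\mid W_t]=0$, and $\|h_t\|_\infty\le\bar h$ for a constant $\bar h>0$. Each $\psi_j$ has Hölder norm $\|\psi_j\|_{C^s}\le B$, where $s\ge1$ and $B>\|p\mapsto p_j\|_{C^s}$. The micro data supply estimates of the composite intercepts $a_t=\psi(P_t)+h_t$ with

$$\frac1T\sum_{t=1}^T\mathbb E\|\hat a_t-a_t\|^2\le \frac CT .$$

As in Grigorian (2026), integer $s$ means Lipschitz derivatives of order $s-1$. The last condition holds when markets are large enough. For instance, under the normalization $g(z^0)=0$, the intercept is the vector of log odds at $z^0$. Suppose $g$ is Lipschitz and the covariate density is bounded below near $z^0$. Truncated log odds among consumers within $T^{-1/2}$ of $z^0$ then suffice once each market has $T^{1+d_z/2}$ consumers.

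## 4 Identification

### 4.1 The Span of the Rationalizable Price Functions

Suppose $f(p)=\mu_f([0,p])$ for a finite signed measure $\mu_f$ on $\mathcal P$. Write $\|f\|_{HK}=|\mu_f|(\mathcal P)$. For continuous $f$, this is $|f(0)|$ plus the Hardy–Krause variation anchored at zero (Aistleitner and Dick, 2015).

Let $\mathcal B(N)$ be the continuous functions of this form that depend only on $p_N=(p_k)_{k\in N}$. Define

$$\mathcal S=\big\{(f_1-f_0,\dots,f_J-f_0):\ f_j\in\mathcal B(N_j),\ j=0,\dots,J\big\}.$$

**Theorem 4.1 (Span).** Under Assumption 3.2, the linear span of $\mathcal R(V)$ is $\mathcal S$. More precisely:

(i) Every $\psi\in\mathcal R(V)$ lies in $\mathcal S$. The norms $\|\psi_j\|_{HK}$ are bounded by a constant depending only on $V$ and an upper bound for $\|\psi\|_\infty$.

(ii) For every $b\in\mathcal S$ there are $\psi\in\mathcal R(V)$ and $\epsilon>0$ with $\psi+\epsilon b\in\mathcal R(V)$.

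*Proof.* See Appendices A and B.

With bounded heterogeneity, price interactions of every order survive, but their total variation is limited. With singleton nests, $\psi_j$ depends only on $p_j$. For a wide but finite covariate range, inequality (A.1) shows that these exclusions hold up to an error exponentially small in the range of relative tastes.

### 4.2 The Exact Completeness Condition

Within-market variation identifies $g$ and $a_t$ (Grigorian, 2026). Theorem 4.1 determines what the instruments must add.

**Proposition 4.2 (Price-side identification).** Suppose Assumption 3.2 holds, and fix the law of $(P_t,W_t)$. The restriction $\mathbb E[a_t-\psi(P_t)\mid W_t]=0$ identifies $\psi$ within $\mathcal R(V)$, whatever its true value, if and only if no nonzero $b\in\mathcal S$ satisfies $\mathbb E[b(P_t)\mid W_t]=0$.

*Proof.* See Appendix B.

With singleton nests, this requires completeness only for one price at a time. Suppose, for example, that prices are i.i.d. given a continuous scalar instrument, with density proportional to $e^{wp}$. Uniqueness of Laplace transforms gives the condition, although joint completeness fails.

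## 5 Estimation

### 5.1 Price-side Sieve

Take the orthonormal wavelet basis of $L^2[0,1]$ of Cohen, Daubechies and Vial (1993), of class $C^{\lceil s\rceil+1}$ and with wavelets orthogonal to polynomials of degree at most $\lceil s\rceil$. Arrange it in levels. Level $0$ is the constant, level $1$ completes the coarsest scaling space, and levels $2,3,\dots$ are the successive wavelet scales.

Level $l$ has $O(2^l)$ functions. Their supports have length $O(2^{-l})$ and bounded overlap, and their $i$th derivatives are $O(2^{l(i+1/2)})$. Away from the endpoints, the wavelets are translates and dilates of one function.

Let $\varphi_\lambda$ be the tensor products. Each has a level $l=(l_1,\dots,l_J)$, and I write

$$H=2^{\max_kl_k},\qquad M=2^{l_1+\dots+l_J},\qquad \tilde\varphi_\lambda=M^{-1/2}\varphi_\lambda,\qquad c_\lambda(f)=M^{1/2}\!\int f\varphi_\lambda .$$

Thus $f=\sum_\lambda c_\lambda(f)\tilde\varphi_\lambda$. Let $\Lambda_j$ index the $\varphi_\lambda$ that depend only on $p_{N_j}$ or only on $p_{N_0}$. These satisfy $M\le H^{J_*}$. Let $\Lambda_{jT}$ be the subset with $M\le T$. The sieve for $\psi_j$ is

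$$\mathcal F_{jT}=\Big\{\sum_{\lambda\in\Lambda_{jT}}c_\lambda\tilde\varphi_\lambda:\ |c_\lambda|\le H^{-s}\log T,\quad \sum_{\lambda\text{ in level }l}|c_\lambda|\le\log T\ \text{ for every }l\Big\}.$$

### 5.2 Instruments

Fix $\tau,\kappa\ge0$ and put $\nu_\lambda=H^{-\tau}M^{-\kappa}$. The usual mildly ill-posed case has $\kappa=0$. A positive $\kappa$ allows the loss of information to compound across prices.

**Assumption 5.1 (Instrument strength).**

(i) For each $T$ there are known functions $q_1,\dots,q_K$, with $K\le T^C$ and $\mathbb E[q_k(W_t)^2]\le1$, such that

$$\nu_\lambda\Big|\int f\varphi_\lambda\Big|\le C\max_{k\le K}\big|\mathbb E[q_k(W_t)f(P_t)]\big|$$

for all $j$, all $\lambda\in\Lambda_{jT}$ and all $f$ in the span of $\mathcal F_{jT}$.

(ii) For all $j$ and $\lambda\in\Lambda_j$, $\ \|\mathbb E[\varphi_\lambda(P_t)\mid W_t]\|_{L^2}\le C\nu_\lambda$.

Both parts hold if the law of $(P_t,W_t)$ is known and satisfies the standard link condition

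$$\|\mathbb E[f(P_t)\mid W_t]\|_{L^2}^2\asymp\sum_\lambda\nu_\lambda^2\Big(\int f\varphi_\lambda\Big)^2 .$$

In that case the $q_k$ can be the normalized Riesz representers of the bounded functionals $\mathbb E[f(P_t)\mid W_t]\mapsto\nu_\lambda\int f\varphi_\lambda$. Exogenous uniform prices give $\tau=\kappa=0$. Appendix E verifies both parts in a design with an unknown first stage.

### 5.3 The Estimator

Let $\bar q_k$ be $q_k$ truncated at $\pm\sqrt T$. Define

$$\hat\psi_j\in\arg\min_{f\in\mathcal F_{jT}}\ \max_{k\le K}\Big|\frac1T\sum_{t=1}^T\bar q_k(W_t)\{\hat a_{jt}-f(P_t)\}\Big|. \tag{5.1}$$

This is a linear program with $O(T\log^{J-1}T)$ unknowns. It uses $s$ and the nests, but not the bounds $B$ and $\|\psi_j\|_{HK}$.

## 6 Convergence Rates

For an integer $0\le m<s$ and $1\le r\le\infty$, let $\|\psi\|_{m,r}$ be the largest $L^r(\mathcal P)$ norm of an $m$th-order partial derivative of a component of $\psi$. Put $d=\min\{J_*,s\}$, $\beta=2\kappa+1$, and

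$$\gamma=\min\left\{\frac{s-m}{2s+2\tau+\beta d},\ \ \frac{s-m+(J_*-d)/r}{2s+2\tau+\beta J_*}\right\}. \tag{6.1}$$

The first term is the minimum when $r\le r_*:=(2s+2\tau+\beta d)/\{\beta(s-m)\}$, and the second when $r\ge r_*$. A *model* is a data distribution satisfying (1.1) and Assumption 3.3 with fixed constants.

**Theorem 6.1 (Minimax rates).** Suppose Assumption 3.2 holds.

(i) Under Assumption 5.1(i), there is $C<\infty$ such that, uniformly over models with $\psi\in\mathcal R(V)$,

$$\mathbb P\big(\|\hat\psi-\psi\|_{m,r}>T^{-\gamma}(\log T)^C\big)\to0 .$$

(ii) Fix a law of $(P_t,W_t)$ with a bounded price density that satisfies Assumption 5.1(ii). There is $c>0$ with the following property for all large $T$. For every estimator $\tilde\psi$, even one that observes the $a_t$, some model with this law and $\psi\in\mathcal R(V)$ has

$$\mathbb P\big(\|\tilde\psi-\psi\|_{m,r}\ge c\,T^{-\gamma}(\log T)^{-J}\big)\ge\tfrac18 .$$

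*Proof.* See Appendices C and D.

For finite $r$, the exponent stays bounded away from zero however many goods there are. For $r=\infty$ and compact $V$, which is the setting of Grigorian's theorem, it equals the unrestricted exponent. In the sup norm, all of the gain comes from the nests.

The next result shows that the gain under bounded heterogeneity needs both utility maximization and variation in types.

**Proposition 6.2 (Weaker restrictions).** The conclusion of Theorem 6.1(ii) holds with the following exponents in place of $\gamma$.

(i) Let $V$ be compact, and require only $\partial\sigma_j(v+\psi(p))/\partial p_k>0$ for all $j\ne k$ and $v\in V$. The exponent is $(s-m)/(2s+2\tau+\beta J)$ for every $r$.

(ii) Let $J\ge2$, let $W_t=P_t$ be uniform, and require only $\psi\in\mathcal R(\{0\})$. For $(m,r)=(0,2)$ the exponent is $s/(2s+\min\{J,s+1\})$.

*Proof.* See Appendix D.

## 7 Conclusion

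Utility maximization ties together the two unknown functions in (1.1). Consumer heterogeneity fixes the linear span of the possible price functions. That span determines the completeness condition needed for identification, and the rates in (6.1) follow from its structure.

The analysis has several limits. The number of goods is fixed, and constants and logarithmic powers depend on it. The nests are treated as known, and Assumption 5.1(i) is a substantive restriction on the first stage. I have not determined the span when there are exactly two nests and both contain inside goods, or when relative tastes are unbounded on one side only. In those cases, restricting $V$ to a finite spanning subset still gives the variation bound and the upper bound with $J_*=J$.

## Appendix A. Restrictions Implied by Utility Maximization

Write $\partial_S=\prod_{k\in S}\partial/\partial p_k$. Constants $c$ and $C$ may change between lines.

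**Lemma A.1 (Outside share).** If $D$ is a continuous random utility demand, then $\|D_0\|_{HK}\le1$.

*Proof.* The set $I_k=\{x\in[0,1]:U_k(x)<U_0\}$ is empty or an interval containing $1$. Let $Y_k=\inf I_k$, with $\inf\emptyset=\infty$. The outside option is chosen when $p_k\in I_k$ for all $k$. Hence, for every $\epsilon>0$,

$$D_0(p)\le\mathbb P(Y\le p)\le D_0\big((p+\epsilon\mathbf 1)\wedge\mathbf 1\big).$$

Continuity gives $D_0(p)=\mathbb P(Y\le p)$. ∎

**Lemma A.2 (Reciprocals and logarithms).** Let $f$ be continuous with $f\ge c_1>0$ and $\|f\|_{HK}\le C_1$. Then $\|1/f\|_{HK}$ and $\|\log f\|_{HK}$ are bounded in terms of $c_1$, $C_1$ and $J$.

*Proof.* Let $\Phi(x)$ be $1/x$ or $\log x$. Take a smooth nondecreasing $\vartheta_\epsilon$ that equals $0$ below $-\epsilon$ and $1$ above $0$. Set

$$f_\epsilon(p)=\int\prod_k\vartheta_\epsilon(p_k-y_k)\,d\mu_f(y).$$

This is an average of values $f((p+u)\wedge\mathbf 1)$ with $u\in[0,\epsilon]^J$. So $f_\epsilon\in[c_1,C_1]$ and $f_\epsilon\to f$ uniformly. For nonempty $S$,

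$$|\partial_Sf_\epsilon(p)|\le \rho_S(p_S):=\int\prod_{k\in S}\vartheta_\epsilon'(p_k-y_k)\,d|\mu_f|(y),\qquad\int \rho_S\,dp_S\le C_1 .$$

By the chain rule, $\partial_S\Phi(f_\epsilon)$ is the sum of $\Phi^{(i)}(f_\epsilon)\,\partial_{S_1}f_\epsilon\cdots\partial_{S_i}f_\epsilon$ over partitions $\{S_1,\dots,S_i\}$ of $S$. The bounds $\rho_{S_1},\dots,\rho_{S_i}$ involve disjoint variables, so their product has integral at most $C_1^i$. Therefore

$$\|\Phi(f_\epsilon)\|_{HK}=|\Phi(f_\epsilon(0))|+\sum_{S\ne\emptyset}\int|\partial_S\Phi(f_\epsilon)(p_S,0)|\,dp_S\le C .$$

Along a subsequence, the positive and negative parts of the associated measures converge weakly. The difference $\mu$ of the limits has total variation at most $C$. It satisfies $\mu([0,p])=\Phi(f(p))$ whenever the coordinates of $p$ avoid a countable subset of $[0,1)$. Right-continuity extends the equality to all $p$. ∎

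**Lemma A.3 (Exclusion).** If $\psi\in\mathcal R(V)$ and $i,j\in\{0,\dots,J\}$, then $\psi_i-\psi_j$ depends only on the prices in $N_i\cup N_j$.

*Proof.* Obtain $p'$ from $p$ by raising $p_k$. Put $x_l=\psi_l(p')-\psi_l(p)$, $\underline x=\min_{l\ne k}x_l$ and $\pi=\sigma(v+\psi(p))$. The new share of $l$ is $\pi_le^{x_l}/\sum_{l'}\pi_{l'}e^{x_{l'}}$.

No share other than that of $k$ can fall, so $\sum_l\pi_le^{x_l}\le e^{\underline x}$. Hence

$$\sum_{l\ne k}\pi_l\big(e^{x_l-\underline x}-1\big)\le\pi_k\big(1-e^{x_k-\underline x}\big)\le\pi_k .$$

Every term on the left is nonnegative. Thus, for $l\ne k$,

$$0\le x_l-\underline x\le \pi_k/\pi_l\le\exp\{v_k-v_l+2\|\psi\|_\infty\}. \tag{A.1}$$

If $k\notin N_l$, the right side has infimum zero over $V$, so $x_l=\underline x$. In particular, $x_i=x_j$ when $k\notin N_i\cup N_j$. ∎

**Proof of Theorem 4.1(i).** For each $v\in V$,

$$\frac1{\sigma_0(v+\psi(p))}-1=\sum_{j=1}^Je^{v_j}e^{\psi_j(p)} .$$

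Lemmas A.1 and A.2 bound the $HK$ norm of the left side. Choose $J$ types with linearly independent vectors $e^v$ and solve for the functions $e^{\psi_j}$. This bounds $\|e^{\psi_j}\|_{HK}$, and Lemma A.2 then bounds $\|\psi_j\|_{HK}$.

If there is one nest, or if $N_0=\emptyset$, take $f_0=0$ and $f_j=\psi_j$. Lemma A.3 gives $f_j\in\mathcal B(N_j)$.

Otherwise there are at least three nests. Let $p^\circ$ be $p$ with the coordinates in $N_0$ set to zero. Take $j$ and $j'$ from two different nests that do not contain $0$. By Lemma A.3, $\psi_j-\psi_{j'}$ is free of $p_{N_0}$, so

$$\psi_j(p^\circ)-\psi_j(p)=\psi_{j'}(p^\circ)-\psi_{j'}(p).$$

The left side involves only $N_j\cup N_0$ and the right side only $N_{j'}\cup N_0$. Both therefore equal a function $f_0(p_{N_0})$, which is the same for all such $j$.

Put $f_j=\psi_j+f_0$. If $j$ shares a nest with $0$, this depends only on $p_{N_0}$. If not, it equals $\psi_j(p^\circ)$ and depends only on $p_{N_j}$. Setting coordinates to zero restricts the measure to a face, so all these functions have finite $HK$ norm. ∎

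## Appendix B. Constructing Rationalizable Price Functions

An *offer* is a pair $(k,y)$ consisting of an alternative and a threshold $y\in[0,1]\cup\{\infty\}$. It is accepted at $p$ if $p_k<y$. A *list* $\ell$ is a finite sequence of offers.

Let $\mathbf u_k$ be the unit vectors of $\mathbb R^{J+1}$. Set $D_\ell(p)=\mathbf u_k$ if the first accepted offer is for $k$, and $D_\ell(p)=0$ if none is accepted. Let $\mathcal C$ be the convex cone of integrals of $D_\ell$ against finite positive measures on lists.

**Lemma B.1 (Lists).** If $A\in\mathcal C$ has strictly positive components, then $A/\sum_lA_l$ is a random utility demand.

*Proof.* Normalize the measure to a probability and concatenate independent lists drawn from it. Summing a geometric series shows that the first offer accepted at $p$ is for $j$ with probability $A_j(p)/\sum_lA_l(p)$.

Almost surely some offer is accepted at $p=\mathbf 1$, and hence at every $p$. Cut the sequence there, at position $\bar R$. Let $R_j(p_j)$ be the position of the first accepted offer for $j$, or $\bar R+1$ if there is none. Then $U_j=-R_j(p_j)-p_j/2$ is strictly decreasing for $j\ge1$. The unique maximizer is the alternative in the first accepted offer. ∎

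A *distribution function* will mean that of a finite positive measure. Write $f\preceq F$ if $|\mu_f|\le\mu_F$. The measure $\mu_{ff'}$ is the image of $\mu_f\otimes\mu_{f'}$ under the coordinatewise maximum. This gives the known submultiplicativity of the $HK$ norm (compare Blümlinger and Tichy, 1989), and also

$$f\preceq F,\quad f'\preceq F'\quad\Longrightarrow\quad ff'\preceq FF' . \tag{B.1}$$

Put $F^{[S]}(p)=F(p_S,\mathbf 1_{-S})$. Its measure is the image of $\mu_F$ under $y\mapsto(y_S,0)$.

**Lemma B.2 (A stable majorant).** Let $F$ be a continuous distribution function on $[0,1]^N$ with mass at most one, and let $n=|N|\ge1$. There is a continuous distribution function $G$ of mass one such that

$$1,\quad p_k,\quad F,\quad G^{[S]},\quad G^2\ \preceq\ C\,G$$

for all $k\in N$ and $S\subseteq N$, where $C$ depends only on $n$. A bound on $\|F\|_{C^s}$ implies a bound on $\|G\|_{C^s}$.

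*Proof.* Let $F_1$ be $F+\prod_{k\in N}p_k$ normalized to mass one. Set

$$F_2=2^{-n}\sum_{S\subseteq N}F_1^{[S]},\qquad G=F_2^{\,n}.$$

Each of $1$, $p_k$, $F$ and $F_2^{[S]}$ is $\preceq CF_2$. The first four claims follow from (B.1).

The coordinatewise maximum of $2n$ independent draws from $F_2$ equals the maximum of some $n$ of them. A union bound gives $G^2\preceq\binom{2n}{n}G$. Finally, sums, products and fixing coordinates preserve Hölder bounds. ∎

**Proposition B.3 (Rationalizable perturbations).** For each nest, fix a continuous distribution function $F$ of its own prices, with mass at most one. For every sufficiently small $\theta>0$ there are $\epsilon>0$ and a continuous $\psi^F$ such that

$$\psi^F+(b_j-b_0)_{j=1}^J\in\mathcal R(V)$$

whenever each $b_j\in\mathcal B(N_j)$ satisfies $b_j\preceq\epsilon F$ for the $F$ of its nest. Neither $\epsilon$ nor the admissible range of $\theta$ depends on the functions $F$. If these have bounded $C^s$ norms, then $\|\psi_j^F+p_j\|_{C^s}\le C\theta$.

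*Proof.* I construct positive functions $A_0,\dots,A_J$ and set $\psi^F_j=\log(A_j/A_0)$. Fix $v\in V$ and let $w_l=e^{v_l}$. By Lemma B.1, it suffices to show that $(w_lA_le^{b_l})_l\in\mathcal C$.

Since $\mathcal C$ is a convex cone, each nest can be treated separately, with the other components set to zero. For the nest $\{0\}$, take $A_0=1$. Now fix a nest $\mathcal N$ with inside goods $N$, where $n=|N|\ge1$. After rescaling, $1\le w_l\le\bar w$ on $\mathcal N$, for a constant $\bar w$ that does not depend on $v$.

*Step 1: the base point.* Take $G$ from Lemma B.2. For $S\subseteq N$, let $E_S$ be the face of $[0,1]^N$ on which $y_k>0$ exactly for $k\in S$. Put

$$G_S(p)=\mu_G([0,p]\cap E_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}G(p_{S'},0).$$

Let $\eta=1/\{2\bar w(J+1)\}$. Define $x^S_l=-1$ for $l\in S$ and $x^S_l=\eta$ for $l\in\mathcal N\setminus S$. Set

$$\tilde A_l=\sum_{S\subseteq N}\theta^{|S|}x_l^SG_S,\qquad A_l=e^{-p_l}+\theta\tilde A_l .$$

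These functions do not depend on $v$. We have $\tilde A_l\preceq G$, so $A_l>0$ for small $\theta$. The Hölder claim follows from $\log A_l+p_l=\log(1+\theta e^{p_l}\tilde A_l)$.

Since $e^{-p_l}\preceq1+p_l$, we also have $A_l\preceq CG$. The exponential series, (B.1) and $G^2\preceq CG$ give $e^{b_l}-1\preceq C\epsilon G$ for small $\epsilon$. Hence

$$w_lA_le^{b_l}=w_le^{-p_l}+\theta Y_l,\qquad Y_l=w_l\tilde A_l+R_l,\qquad R_l\preceq C\theta^{-1}\epsilon\,G .$$

Choose $\epsilon$ so that $R_l\preceq\theta^{n+1}G$. The vector $(w_le^{-p_l})_l$ is a mixture of one-offer lists with exponential thresholds, where thresholds above one are replaced by $\infty$. It remains to prove that $Y\in\mathcal C$.

*Step 2: clearing the faces.* I show by downward induction on $i=n,\dots,0$ that there is $Y^{(i)}$ with $Y-Y^{(i)}\in\mathcal C$ and the following property. The vector measure of $Y^{(i)}$ has a density $\xi$ with respect to $\mu_G$, which vanishes on $E_S$ for $|S|>i$ and satisfies

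$$\max_l|\xi_l-\theta^{|S|}w_lx^S_l|\le C_i\theta^{i+1}\quad\text{on }E_S\text{ for }|S|\le i. \tag{B.2}$$

The constants $C_i$ depend only on $J$ and $\bar w$, and $\theta$ is chosen so that $C_i\theta\le\eta$ for all $i$. The case $i=n$ holds with $Y^{(n)}=Y$ and $C_n=1$.

Suppose the claim holds for some $i\ge1$. Take $|S|=i$ and $y\in E_S$. By (B.2), $\xi_k(y)<0$ for $k\in S$ and $\xi_l(y)\ge0$ for $l\in\mathcal N\setminus S$. Moreover,

$$\sum_l\xi_l(y)\le\theta^i\{-1+(J+1)\bar w\eta+(J+1)\eta\}\le0 .$$

Introduce a dummy alternative $*$ with $\mathbf u_*=0$ and $\xi_*=-\sum_l\xi_l$. For $k\in S$ and $l\in(\mathcal N\setminus S)\cup\{*\}$, put

$$\alpha_{kl}(y)=\frac{|\xi_k|\,\xi_l}{\sum_{k'\in S}|\xi_{k'}|}.$$

Then $0\le\alpha_{kl}\le(\bar w+1)\theta^i$ and $\xi=\sum_{k,l}\alpha_{kl}(\mathbf u_l-\mathbf u_k)$.

Order $S$ as $k_1,\dots,k_i$ with $k_i=k$ and the others increasing. Let $k_{i+1}=l$ and $S_u=\{k_1,\dots,k_u\}$. Consider the list with offers $(k_1,y_{k_1}),\dots,(k_i,y_{k_i})$, followed by $(l,\infty)$ unless $l=*$. Its choice vector is

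$$D_{y,k,l}(p)=\mathbf u_{k_1}+\sum_{u=1}^i1\{p\ge(y_{S_u},0)\}\,(\mathbf u_{k_{u+1}}-\mathbf u_{k_u}).$$

Define

$$Y^{(i-1)}=Y^{(i)}-\sum_{|S|=i}\sum_{k,l}\int_{E_S}\alpha_{kl}(y)\,D_{y,k,l}\,d\mu_G(y).$$

The subtracted function lies in $\mathcal C$. Its terms with $u=i$ cancel the measure of $Y^{(i)}$ on the faces of dimension $i$.

Each term with $u<i$, including the constant term with $S_0=\emptyset$, has a measure carried by $E_{S_u}$. That measure is bounded by $C\theta^i\mu_{G^{[S_u]}}\le C\theta^i\mu_G$. So (B.2) holds for $i-1$, with $C_{i-1}=C_i+C$.

Finally, $Y^{(0)}$ is a constant vector, and it is nonnegative by (B.2). It is therefore a mixture of lists $(l,\infty)$, which proves $Y\in\mathcal C$. ∎

**Proof of Theorem 4.1(ii).** Write $b=(f_j-f_0)_j$ with $f_j\in\mathcal B(N_j)$, and rescale so that $\sum_j\|f_j\|_{HK}\le1$. In each nest, let $F$ be the distribution function of the sum of the measures $|\mu_{f_j}|$ over its members.

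This $F$ is continuous. Indeed, for $x>0$, the jump of $f_j$ across $\{p_k=x\}$ is the cumulative function of the restriction of $\mu_{f_j}$ to that hyperplane. The jump is zero, so the restriction is zero. Now apply Proposition B.3 to the functions $\epsilon f_j$ and to the zero perturbation. ∎

**Proof of Proposition 4.2.** Two solutions in $\mathcal R(V)$ differ by an element of $\mathcal S$ with zero conditional mean, which proves sufficiency. Conversely, given such a nonzero $b$, take $\psi$ and $\epsilon$ from Theorem 4.1(ii). The pairs $(\psi,h_t)$ and $(\psi+\epsilon b,\ h_t-\epsilon b(P_t))$ generate the same intercepts and both satisfy the moment restriction. ∎

## Appendix C. Proof of the Upper Bound

**Lemma C.1 (Basis bounds).** At every level, with sums taken over that level:

(a) $|c_\lambda(f)|\le C\|f\|_{C^s}H^{-s}$.

(b) $\sum_\lambda|c_\lambda(f)|\le C\|f\|_{HK}$.

(c) $\|\tilde\varphi_\lambda\|_{HK}\le C$.

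(d) $\|\sum_\lambda c_\lambda\tilde\varphi_\lambda\|_{m,r}\le CH^m(M^{-1}\sum_\lambda|c_\lambda|^r)^{1/r}$, with a maximum when $r=\infty$.

*Proof.* For (a), subtract a Taylor polynomial in the coordinate with the highest level and use $\|\varphi_\lambda\|_{L^1}\le CM^{-1/2}$. When $H\le2$, no subtraction is needed.

For (b), consider one dimension first. Only boundedly many functions at level $l$ have a nonzero integral over $[y,1]$, and each such integral is $O(2^{-l/2})$. Taking products proves (b) for $f(p)=1\{p\ge y\}$. Integration against $\mu_f$ gives the general case.

Part (c) holds because each factor of $\tilde\varphi_\lambda$ has bounded supremum and total variation. Part (d) follows from the derivative bounds and the bounded overlap of supports of volume $O(M^{-1})$. ∎

**Lemma C.2 (Interpolation).** Suppose $f=\sum_\lambda c_\lambda\tilde\varphi_\lambda$ involves only levels with $M\le H^{J_*}$, and that at each level

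$$|c_\lambda|\le H^{-s},\qquad \sum_\lambda|c_\lambda|\le1,\qquad |c_\lambda|\le T^{-1/2}H^\tau M^{\beta/2}. \tag{C.1}$$

Then $\|f\|_{m,r}\le CT^{-\gamma}(\log T)^J$.

*Proof.* Let $f_l$ be the part of $f$ at level $l$. Lemma C.1(d) gives

$$\|f_l\|_{m,\infty}\le C\min\{H^{m-s},\ T^{-1/2}H^{m+\tau+\beta J_*/2}\}\le CT^{-(s-m)/(2s+2\tau+\beta J_*)} .$$

If $J_*\le s$, this shows $\|f_l\|_{m,r}\le CT^{-\gamma}$ for every $r$.

Suppose $J_*>s$. Then $(s-m)r_*=s+(2s+2\tau)/\beta$, so $r_*\ge1+2/\beta$. Using all three bounds in (C.1),

$$\sum_\lambda|c_\lambda|^{r_*}\le\big(T^{-1/2}H^\tau M^{\beta/2}\big)^{2/\beta}\big(H^{-s}\big)^{r_*-1-2/\beta}=T^{-1/\beta}MH^{-mr_*}.$$

Hence $\|f_l\|_{m,r_*}\le CT^{-1/(\beta r_*)}$, and $1/(\beta r_*)$ is the first term in (6.1). This covers $r\le r_*$. For $r>r_*$, apply Hölder's inequality between $r_*$ and $\infty$, noting that $\gamma$ is affine in $1/r$ on that range.

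There are $O(\log^JT)$ levels with $H\le T$. The others contribute at most $C\sum_{l:H>T}H^{m-s}\le CT^{m-s}\log^JT$, and $\gamma\le s-m$. ∎

**Proof of Theorem 6.1(i).** Fix $j$ and write $\mathbb E_T$ for the average over markets. Let $\tilde O_p(x_T)$ mean $O_p(x_T\log^CT)$ for some $C$, uniformly over models.

*Step 1: approximation.* By Theorem 4.1(i) and Lemma C.1, the coefficients of $\psi_j$ vanish outside $\Lambda_j$, are at most $CH^{-s}$, and have absolute sum at most $C$ at each level. So its truncation $\psi_{jT}$ to $\Lambda_{jT}$ lies in $\mathcal F_{jT}$ for large $T$. Also,

$$\|\psi_j-\psi_{jT}\|_{L^2}^2\le C\sum_{l:M>T}M^{-1}H^{-s}\le C/T .$$

*Step 2: concentration.* Each $\bar q_k$ is bounded by $\sqrt T$, has second moment at most one, and is a valid instrument. Bernstein's inequality and a union bound give

$$\max_k|\mathbb E_T[\bar q_kh_j]|=\tilde O_p(T^{-1/2}),\qquad\max_k\mathbb E_T[\bar q_k^2]=\tilde O_p(1).$$

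The same argument gives

$$\max_k\sup_{y\in\mathcal P}\big|(\mathbb E_T-\mathbb E)[\bar q_k1\{P\ge y\}]\big|=\tilde O_p(T^{-1/2}). \tag{C.2}$$

To see this, treat the positive and negative parts of $\bar q_k$ separately on a grid of mesh $1/T$. Any other $y$ is bracketed by two neighboring grid points. By Cauchy–Schwarz and the bounded price density, the expectations at those points differ by $O(T^{-1/2})$.

*Step 3: moments of the error.* Write $\hat a_{jt}-\psi_{jT}(P_t)=h_{jt}+e_t$. Step 1 and Assumption 3.3 give $\mathbb E_T[e^2]=O_p(1/T)$. By Step 2 and Cauchy–Schwarz, the criterion (5.1) at $\psi_{jT}$ is $\tilde O_p(T^{-1/2})$. Its value at $\hat\psi_j$ is no larger. So $\Delta=\hat\psi_j-\psi_{jT}$ satisfies

$$\max_k|\mathbb E_T[\bar q_k\Delta]|=\tilde O_p(T^{-1/2}).$$

Lemma C.1(c) gives $\|\Delta\|_\infty\le\|\Delta\|_{HK}\le C\log^{J+1}T$. Since $\Delta(p)=\int1\{p\ge y\}\,d\mu_\Delta(y)$, the bound (C.2) allows $\mathbb E_T$ to be replaced by the expectation over a fresh market. In addition, $\mathbb E|q_k-\bar q_k|\le T^{-1/2}$. Hence

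$$\max_k|\mathbb E[q_k\Delta]|=\tilde O_p(T^{-1/2}).$$

*Step 4: conclusion.* By Assumption 5.1(i), the coefficients of $\hat\psi_j-\psi_j$ with $M\le T$ satisfy the third bound in (C.1), up to a common factor $\tilde O_p(1)$. Those with $M>T$ satisfy it too, because they are at most $C\le CT^{-1/2}M^{1/2}$. The first two bounds hold up to a factor $C\log T$. Lemma C.2 completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

The reduction below follows Chen and Reiss (2011).

**Lemma D.1 (Reduction).** Let $\psi^\omega$, $\omega\in\{0,1\}^\Gamma$, satisfy $\sup_p\|\psi^\omega(p)+p\|_\infty\le\bar h/4$. Suppose that, for a small enough constant $c_0$,

$$T\,\mathbb E\big\|\mathbb E[(\psi^\omega-\psi^{\omega'})(P_t)\mid W_t]\big\|^2\le c_0$$

whenever $\omega$ and $\omega'$ differ in one place. Suppose also that $\|\psi^\omega-\psi^{\omega'}\|_{m,r}\ge2\varrho$ whenever they differ in at least $|\Gamma|/8$ places. Then the shocks can be chosen so that every estimator has error at least $\varrho$ with probability at least $1/8$ under some $\omega$.

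*Proof.* Let $\chi(p)=\psi^\omega(p)+p$. Draw $\zeta_t$ independently of $(P_t,W_t)$, with independent coordinates of density proportional to $\cos^2(\pi x/\bar h)$ on $[-\bar h/2,\bar h/2]$. Set

$$h_t=\mathbb E[\chi(P_t)\mid W_t]-\chi(P_t)+\zeta_t .$$

Then $\mathbb E[h_t\mid W_t]=0$, $\|h_t\|_\infty\le\bar h$, and $a_t=-P_t+\mathbb E[\chi(P_t)\mid W_t]+\zeta_t$. Hold $g$ fixed and draw covariates independently, so that the micro data add nothing to $a_t$.

The square root of the density of $\zeta_t$ is Lipschitz with compact support. The squared Hellinger distance between neighboring samples is therefore at most $Cc_0$, and their total variation distance is at most $1/2$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that every estimator of $\omega$ makes at least $|\Gamma|/4$ errors on average under some $\omega$. It thus makes at least $|\Gamma|/8$ errors with probability at least $1/8$. Apply this to the index of the $\psi^\omega$ nearest to $\tilde\psi$, and use the triangle inequality. ∎

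Let $N$ be the inside goods of a largest nest, labeled so that $1\in N$. Choose a level with $l_k=0$ outside $N$, with $l_k$ above a large constant on $N$, and with $2^{l_1}=H$. Let $\Gamma$ index basis functions at this level that are built from interior wavelets and have disjoint supports in $(0,1)^N$. One can take $|\Gamma|\asymp M$. Put

$$b_\omega=\delta\sum_{\lambda\in\Gamma}\omega_\lambda\tilde\varphi_\lambda .$$

Scaling and disjointness give $\|b_\omega\|_{C^s}\le C\delta H^s$. On $[0,1]^N$, the measure $\mu_{b_\omega}$ has density $\partial_Nb_\omega$, which is bounded by $C\delta M$.

Add $b_\omega$ to the first component of a fixed base function close to $-p$. By Assumption 5.1(ii), Lemma D.1 applies if

$$T\delta^2H^{-2\tau}M^{-\beta}\le c,\qquad\text{and it yields}\qquad\varrho\asymp\delta H^m(|\Gamma|/M)^{1/r}. \tag{D.1}$$

**Proof of Theorem 6.1(ii).** The base function is $\psi^F$ from Proposition B.3, with $F=0$ in the other nests. In both constructions below, $\|F\|_{C^s}$ is bounded and $\delta\le\epsilon'H^{-s}$. Choose first $\theta$ and then $\epsilon'$ small, independently of $T$. All the hypotheses are then close to $-p$ in $C^s$. They lie in $\mathcal R(V)$ provided $b_\omega\preceq\epsilon F$.

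*First term of (6.1).* Take $F=\prod_{k\in N}p_k$. Choose the level so that $M\asymp H^d$, which is possible because $1\le d\le J_*$. Let $|\Gamma|\asymp M$ and $\delta=\epsilon'H^{-s}$. Since $d\le s$, we have $|\partial_Nb_\omega|\le C\epsilon'$, so $b_\omega\preceq\epsilon F$. With $H\asymp T^{1/(2s+2\tau+\beta d)}$, (D.1) gives $\varrho\asymp H^{m-s}$.

*Second term of (6.1).* The two terms coincide unless $J_*>s$, so assume this. The aim is a uniformly smooth $F$ whose mass sits on few cells.

Let $n_0=\lceil H^s(\log H)^{J_*}\rceil$. By Halton (1960), there are $n_0$ points in $[-1,2]^N$ whose empirical measure differs from the uniform law, on every box, by at most

$$C(\log n_0)^{J_*}/n_0\le CH^{-s}.$$

Fix a large constant $C_0$. Let $\xi$ have independent symmetric coordinates with a smooth, compactly supported density that is positive on $[-C_0,C_0]$. Let $F$ be the distribution function of a randomly chosen point plus $\xi/H$. Its restriction to $[0,1]^N$ is a distribution function there, with mass at most one.

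The same smoothing applied to the uniform law gives $\prod_k(p_k+1)/3$ on the unit cube for large $H$. The difference from $F$ is a function of size $O(H^{-s})$ convolved with the density of $\xi/H$. Its derivatives of order $i$ are $O(H^{i-s})$, so $\|F\|_{C^s}\le C$.

At least $cn_0$ of the points lie in $[1/3,2/3]^N$. Because $J_*>s$, each cube of side $4C_0/H$ contains at most $C(\log H)^{J_*}$ points. Greedy selection therefore yields at least $cH^s$ points of $[1/3,2/3]^N$ at mutual sup-distance greater than $2C_0/H$.

Take $2^{l_k}=H$ for all $k\in N$, so that $M=H^{J_*}$. For each selected point, put in $\Gamma$ one basis function supported within $C_0/H$ of it. On these supports, $F$ has density at least $cM/n_0$. Thus $b_\omega\preceq\epsilon F$ for $\delta=\epsilon'/n_0$. With $H\asymp T^{1/(2s+2\tau+\beta J_*)}$, (D.1) gives

$$\varrho\ge c\,H^{m-s-(J_*-s)/r}(\log H)^{-J_*}.$$

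The larger of the two bounds proves the theorem. ∎

**Proof of Proposition 6.2.** In both parts, take $N=\{1,\dots,J\}$, $|\Gamma|\asymp M$ and $\delta=\epsilon'H^{-s}$.

(i) Use the base function $-p$ and $M=H^J$. At the base, the cross-price derivatives $\sigma_j\sigma_k$ are bounded away from zero on $V\times\mathcal P$. Since $b_\omega$ and its gradient are $O(\epsilon')$, they remain positive. Apply (D.1) with $H\asymp T^{1/(2s+2\tau+\beta J)}$.

(ii) Let $d'=\min\{J,s+1\}$ and $R=\{3,\dots,J\}$. Choose the level with $2^{l_1}=2^{l_2}=H$ and $M\asymp H^{d'}$. Extend $b_\omega$ by zero and set

$$u(p_1,p_2,y)=\tfrac12+\tfrac14(p_2-p_1)+\partial_Rb_\omega(p_1,p_2,y),\qquad y\in[0,1]^R .$$

The last term and its derivatives in $p_1$ and $p_2$ are at most $C\delta M/H\le C\epsilon'$. So $u$ is strictly decreasing in $p_1$, strictly increasing in $p_2$, and lies in $(0,1)$ on the cube.

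Draw $y$ and a scalar $\xi$ independently and uniformly. The equation $u(x,p_2,y)=\xi$ has a unique root $x(p_2)\in\mathbb R$, which is bounded and strictly increasing. Give goods $1$ and $2$ the utilities $-p_1$ and $-x(p_2)$. Rank each $k\in R$ above both, in a fixed order, when $p_k<y_k$, and below both otherwise. Rank the outside option last.

This defines a random utility demand $D^\omega$ with

$$D_1^\omega(p)=\big\{\tfrac12+\tfrac14(p_2-p_1)\big\}\prod_{k\in R}p_k+b_\omega(p),\qquad D_2^\omega(p)=\prod_{k\in R}p_k-D_1^\omega(p).$$

The other shares are polynomials that do not depend on $\omega$.

Let $\psi^\omega$ be the log odds of the mixture $(1-\theta)\sigma(-p)+\theta D^\omega(p)$. It lies in $\mathcal R(\{0\})$ and is within $C\theta$ of $-p$ in $C^s$. For fixed small $\theta$, we have $\|\psi^\omega(p)-\psi^{\omega'}(p)\|\asymp|b_\omega(p)-b_{\omega'}(p)|$. Lemma D.1 with $W_t=P_t$ and $H\asymp T^{1/(2s+d')}$ gives $\varrho\asymp H^{-s}$. ∎

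## Appendix E. An Unknown First Stage

Let $P_t$ be uniform and $W_{kt}=P_{kt}+\varsigma_k\eta_{kt}$. The $\eta_{kt}$ are standard Laplace variables, independent of each other and of $P_t$. The scales $\varsigma_k$ are unknown but lie in a compact subset of $(0,\infty)$. I verify Assumption 5.1 with $(\tau,\kappa)=(0,2)$.

The density $\ell$ of $\varsigma\eta$ solves $\ell-\varsigma^2\ell''=\delta_0$. Extend the univariate basis functions to compactly supported $C^2$ functions on $\mathbb R$, preserving the orders of their support lengths and derivatives. Then

$$\varphi_\lambda(P_t)=\mathbb E\Big[\prod_k(1-\varsigma_k^2\partial_k^2)\varphi_\lambda(W_t)\ \Big|\ P_t\Big].$$

Expanding the product gives $2^J$ terms with bounded coefficients. Each has $L^2$ norm $O(M^2)$. The known functions $cM^{-2}\prod_{k\in S}\partial_k^2\varphi_\lambda$ therefore satisfy part (i).

For part (ii), independence reduces the problem to one coordinate. A wavelet $\varphi$ at level $l\ge2$, extended by zero, equals $u''$ for a function $u$ supported in $[0,1]$ with $\|u\|_{L^2}\le C2^{-2l}$. With $f_W$ the density of $W$,

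$$\mathbb E[\varphi(P)\mid W]=\varsigma^{-2}\big\{\mathbb E[u(P)\mid W]-u(W)/f_W(W)\big\}.$$

Since $f_W$ is bounded below on $[0,1]$, this has $L^2$ norm $O(2^{-2l})$. Levels $0$ and $1$ affect only the constant.
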